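# A Sample-Size Threshold for Doubly Intractable Sampling: Poisson Graphical Models with Worst-Case Graphs and Pure-Noise Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The posterior of a Poisson graphical model under a log-concave prior is a constrained log-concave distribution whose gradient can be estimated by simulating the model. We ask whether it can be sampled in polynomial time when the data are pure noise, that is, $n$ vectors of $p$ independent Poisson(1) counts. The prior is any fixed smooth log-concave product prior, and the graph is a worst-case input of maximum degree $\Delta$. We show that the answer changes at $n\asymp\Delta^2$. Suppose $n$ exceeds a constant, $n\le c\Delta^2$, and $n\le p^{2-s}$ for some fixed $s>0$. Then, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm keeps its expected total variation error bounded away from one. If instead $n\ge C(\Delta^2+\log^4(p/\varepsilon))$, a stochastic-gradient Langevin method attains error $\varepsilon$ in time $\mathrm{poly}(p,n,1/\varepsilon)$, with probability $1-\varepsilon$ over the data. At fixed accuracy, the bounds match up to a constant factor when $\log^2p\le\Delta\le p^{1-s}$. The hardness holds although the model is correctly specified and the true distribution is trivial to simulate.

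## 1 Introduction

Let $G$ be a graph with vertices $1,\dots,p$ and edge set $E$. The Poisson graphical model (Besag, 1974; Yang et al., 2013) on $G$ is
$$
P_\theta(x)=\exp\Big\{\sum_j\alpha_jx_j-\sum_{jk\in E}w_{jk}x_jx_k-\psi(\theta)\Big\}\prod_j\frac1{x_j!},\qquad x\in\{0,1,\dots\}^p,
$$
where $\theta=(\alpha,w)$ ranges over $\Omega=\mathbb R^p\times[0,\infty)^E$. The sign constraint is needed for the model to be normalizable. Our subject is the cost of drawing $\theta$ from its posterior. This posterior is called *doubly intractable* because the likelihood contains the log-partition function $\psi$.

The usual remedy is to simulate auxiliary data from $P_\theta$, as in the methods of Møller et al. (2006) and Murray et al. (2006). Simulation also gives an unbiased estimate of $\nabla\psi$. Tong, Chakraborty and Pasupathy (2026) use this to treat the posterior as a constrained target with a stochastic first-order oracle. For their two-loop mirror Langevin method they prove an $O(T^{-1/2})$ Wasserstein rate in the number $T$ of oracle calls, under global contraction assumptions. Chen et al. (2026) and Ou and Wang (2026) study the optimal number of stochastic gradient calls in log-concave sampling.

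Such bounds leave out the cost of the oracle. Simulating a strongly interacting graphical model is NP-hard (Sly, 2010), but this does not settle the statistical question. A sampler needs to simulate only at parameters that the posterior finds plausible. If the data come from an easy model, one may hope that these parameters are easy too.

We show that this hope fails for the simplest possible data, and we find the order of the sample size that restores it. The heuristic is as follows. Under independence, $n$ observations confine each $w_{jk}$ to an interval of length about $n^{-1/2}$. These errors all have the same sign, so their sum at a vertex can reach $\Delta/\sqrt n$. When this ratio is large, prior volume pushes the interactions upward until the fitted model is about to form an ordered phase that appears nowhere in the data. The point at which this happens is NP-hard to locate, and one posterior draw reveals it.

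The closest hardness results are those of Bresler, Gamarnik and Shah (2014) and Montanari (2015). They show that recovering the parameters of a graphical model from its mean parameters is NP-hard. Their reductions supply chosen moment vectors, and the algorithm does not see a sample from the model. Risteski and Vuong (2026) do give the algorithm samples. Under a cryptographic assumption, they show that generating further samples from certain Ising models is hard. There the data-generating model encodes the hard problem. Here it is a fixed product measure, the only complexity assumption is $\mathrm{NP}\ne\mathrm{RP}$, and the object sampled is the parameter.

Several ingredients come from earlier work. The prior-mass estimates follow Ghosal, Ghosh and van der Vaart (2000) and Castillo (2008). Goldberg and Jerrum (2012) used a first-order mean-field transition as a hardness gadget. Localizing a posterior in order to sample it appears in Belloni and Chernozhukov (2009) and Nickl and Wang (2024).

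### 1.1 Summary of insight and contribution

The results below concern the priors of Assumption 2.1 and independent Poisson(1) data.

1. **(Hardness on pure noise.)** For every $n$ above a constant, we construct graphs of degree $O(\sqrt n)$ on which a single posterior draw decides satisfiability with high probability. The two answers differ by a constant in the total interaction per site.

2. **(A matching algorithm.)** When $n\gtrsim\Delta^2+\log^4(p/\varepsilon)$, the posterior concentrates, with high probability, on a polytope where the model is easy to simulate. This holds on every graph of degree at most $\Delta$, even when there are far more parameters than observations.

3. **(A hard-to-locate phase boundary.)** The reduction rests on an inequality between an interaction energy and a Poisson entropy. Its best constant is at least a certain number $\kappa$ on 3-colorable instances, and is uniformly smaller on instances that are robustly not 3-colorable.

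## 2 Preliminaries

**Assumption 2.1 (Prior).** Under the prior $\Pi$, all coordinates are independent. Each $\alpha_j$ has density $\pi_0=e^{-V_0}$ on $\mathbb R$, and each $w_{jk}$ has density $\pi_1=e^{-V_1}$ on $[0,\infty)$. The functions $V_0,V_1$ are finite, convex and twice continuously differentiable, with efficiently computable derivatives. They do not depend on $G$ or $n$.

A normal $\pi_0$ with a half-normal or exponential $\pi_1$ is an example. The letters $c,C$ denote positive constants that depend at most on the prior and may change between lines.

The law $P_0$ is that of $p$ independent Poisson(1) variables, and $\psi(0)=p$. *Null data* are independent draws $X^1,\dots,X^n$ from $P_0$. For any data, write
$$
\bar x_j=\frac1n\sum_iX^i_j,\qquad S_{jk}=\frac1n\sum_iX^i_jX^i_k,\qquad \widehat C_{jk}=S_{jk}-\bar x_j\bar x_k .
$$
The likelihood ratio, the Bayes factor against $P_0$, and the posterior are
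$$
L(\theta)=\prod_i\frac{P_\theta(X^i)}{P_0(X^i)},\qquad Z=\int L\,d\Pi,\qquad d\pi=\frac LZ\,d\Pi .
$$
The posterior is log-concave because $\psi$ is convex. We summarize a parameter by its *interaction per site*,
$$
I(\theta)=\frac1p\sum_{jk\in E}\min\{w_{jk},1\}.
$$
Since $|E|\le p^2$, this function is 1-Lipschitz in the Euclidean norm.

We will use two elementary facts. First, under $P_\theta$ the law of $x_j$ given the other coordinates is Poisson with mean
$$
\lambda_j(x)=\exp\Big\{\alpha_j-\sum_{k\sim j}w_{jk}x_k\Big\}\le e^{\alpha_j}.\tag{1}
$$
Revealing coordinates one at a time shows that $P_\theta$ is stochastically dominated by independent Poisson$(e^{\alpha_j})$ variables.

Second, let $h(\xi)=\xi\log\xi-\xi+1$, the relative entropy of Poisson$(\xi)$ with respect to Poisson(1). If $Y$ is Poisson$(m)$, Chernoff's bound gives $\mathbb P\{m\,h(Y/m)\ge t\}\le2e^{-t}$. Integrating,
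$$
\mathbb E\,e^{q\,m\,h(Y/m)}\le\frac{1+q}{1-q},\qquad 0\le q<1.\tag{2}
$$

**Remark 1 (Model of computation).** The lower bound concerns randomized polynomial-time algorithms and needs each output coordinate only to inverse-polynomial precision. The upper bound treats arithmetic and draws from standard univariate laws as exact, as is customary for Langevin methods.

## 3 Small Samples: Hardness

The main result says that the posterior reveals whether a formula is satisfiable, although the data carry no information about the formula.

**Theorem 3.1 (The posterior decides satisfiability).** Under Assumption 2.1 there are constants $0<a<b$, $C_0$, $n_0$ and a randomized algorithm with the following properties. Given a 3-SAT formula $\phi$ and an integer $n\ge n_0$, it runs in time $\mathrm{poly}(|\phi|,n)$. It returns a graph $G$ with $p\le|\phi|^{O(1)}\sqrt n$ vertices and maximum degree at most $C_0\sqrt n$. With probability $1-O(1/|\phi|)$ over $G$ and null data of size $n$,
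$$
\pi(I>a)\le e^{-p}\quad\text{if $\phi$ is satisfiable},\qquad\qquad
\pi(I\le b)\le e^{-p}\quad\text{otherwise}.
$$

**Corollary 3.2 (No polynomial-time sampler).** Suppose Assumption 2.1 holds and $\mathrm{NP}\ne\mathrm{RP}$. Fix $s,\varepsilon\in(0,1)$ and a polynomial-time computable sample size $n(p)$ with $n_0\le n(p)\le p^{2-s}$ for large $p$. No randomized polynomial-time algorithm has an output law $\widehat\pi$ satisfying
$$
\mathbb E\,\mathrm{TV}(\widehat\pi,\pi)\le1-\varepsilon
$$
for all large $p$ and all $p$-vertex graphs of maximum degree at most $C_0\sqrt{n(p)}$. The expectation is over null data of size $n(p)$. The same holds for the requirement $\mathbb E\,W_1(\widehat\pi,\pi)\le(b-a)/10$, and hence with $W_2$ in place of $W_1$.

The corollary applies to the exchange algorithm and to stochastic mirror Langevin methods, whatever inner sampler they use, as long as the total running time is polynomial. It does not conflict with guarantees that count oracle calls. It shows that such guarantees cannot in general be converted into polynomial running times for this model.

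The reduction starts from a robust form of 3-coloring.

**Lemma 3.3 (Coloring with expansion).** There are constants $d_0$ and $\varepsilon_0>0$ such that it is NP-hard to distinguish the following cases for a graph $\Gamma$ of maximum degree at most $d_0$.

- **(Y)** $\Gamma$ is 3-colorable.
- **(N)** For every vertex set $S$ and every 3-coloring of $S$, at least $\varepsilon_0|S|$ edges either have exactly one end in $S$ or are monochromatic within $S$.

Each vertex of $\Gamma$ will be replaced by three mutually repelling populations. If their densities are $1+z_1,1+z_2,1+z_3$, the energy gain and the entropy cost are
$$
Q(z)=-(z_1z_2+z_1z_3+z_2z_3),\qquad H(z)=\sum_{\ell=1}^3h(1+z_\ell),\qquad z\in[-1,\infty)^3 .
$$
Let $\kappa=\sup_{z\ne0}Q(z)/H(z)$, let $\mathcal M$ be the set where the supremum is attained, and put
$$
B(z,z')=\frac\kappa2\{H(z)+H(z')\}+\langle z,z'\rangle .
$$

**Lemma 3.4 (Three populations).**

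1. We have $1<\kappa<\infty$. The set $\mathcal M$ is nonempty and compact, and $Q/H$ is bounded away from $\kappa$ outside every neighborhood of $\mathcal M$.
2. Every $z\in\mathcal M$ is a permutation of some $(z_+,z_-,z_-)$ with $-1<z_-<0<z_+$. Call the position of $z_+$ the *color* of $z$.
3. For $z,z'\in\mathcal M$ we have $B(z,z')\ge0$, with strict inequality if their colors agree.

The set $\mathcal M$ is separated from the origin, so the transition to order is of first order. A weak repulsion along the edges of $\Gamma$ then makes the location of the transition depend on colorability.

**Lemma 3.5 (Delayed ordering).** There are a dyadic rational $\delta\in(0,1/d_0]$ and a constant $\kappa'\in(0,\kappa)$ with the following property. If $\Gamma$ satisfies (N), then for all choices of $z_v\in[-1,\infty)^3$,
$$
\mathcal E(z):=\sum_v\Big(1-\frac{\delta\deg v}2\Big)Q(z_v)-\delta\sum_{uv\in E(\Gamma)}\langle z_u,z_v\rangle\ \le\ \kappa'\sum_vH(z_v).
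$$

We now construct $G$. Let $\Gamma$ have $N$ vertices, and set $m=\lceil A\sqrt n\rceil$ for a large constant $A\ge1$. For each vertex $v$ and each $\ell\in\{1,2,3\}$, create a *cloud* $(v,\ell)$ of $m$ sites. Thus $p=3Nm$. Join sites $j,k$ independently with probability
$$
\rho_{jk}=\begin{cases}1-\delta\deg(v)/2,& j\in(v,\ell),\ k\in(v,\ell'),\ \ell\ne\ell',\\ \delta,& j\in(u,\ell),\ k\in(v,\ell),\ uv\in E(\Gamma),\\ 0,&\text{otherwise.}\end{cases}
$$
Every degree is at most $(d_0+2)m$ and has mean $2m$. A proper 3-coloring $\chi$ of $\Gamma$ gives one of $G$, by coloring the cloud $(v,\ell)$ with $\ell-\chi(v)\bmod3$.

Finally, set
$$
\eta=\tfrac1{10}\log\frac\kappa{\kappa'},\qquad a=\frac{e^\eta}\kappa,\qquad b=e^{3\eta}a,\qquad b'=e^{3\eta}b,\qquad \Lambda(t)=|E|\log\frac{e\,t\,\pi_1(0)}m ,
$$
so that $1/\kappa<a<b<b'<1/\kappa'$.

**Lemma 3.6 (Volume against likelihood).** Suppose Assumption 2.1 holds, and choose $A$ and then $n_0$ large enough. For every $n\ge n_0$, with probability $1-O(1/N)$ over $G$ and null data, we have $\big||E|-pm\big|\le p$ and the following.

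1. For $t\in\{a,b\}$, $\ \int_{\{I\le t\}}L\,d\Pi\le\exp\{\Lambda(t)+\eta|E|\}$.
2. In case (N), $\ Z\ge\exp\{\Lambda(b')\}$.
3. In case (Y), $\ \pi(I>a)\le e^{-p}$.

Part 1 says that weak interactions occupy little prior volume. Part 2 says that stronger interactions remain compatible with the data in case (N). Part 3 says that the likelihood excludes them in case (Y), however the weights are distributed over the edges.

**Remark 2 (Bayes factors).** In case (Y), parts 1 and 3 give $Z\le2e^{\Lambda(a)+\eta|E|}\le e^{\Lambda(b)}$. In case (N), $Z\ge e^{\Lambda(b)+3\eta|E|}$. On these graphs, approximating the Bayes factor of null data within a factor $e^{\eta|E|}$ therefore also decides satisfiability.

## 4 Large Samples: Polynomial Time Guarantees

Call a data set *regular* if, for every site $j$,
$$
|\bar x_j-1|\le\frac1{10},\qquad\sum_{k\sim j}\widehat C_{jk}^2\le n^{-1/2}.\tag{3}
$$
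This condition can be checked from the data. Introduce the coordinates $(u,w)$, where $u_j=\alpha_j-\sum_{k\sim j}w_{jk}\bar x_k$. The change of variables is linear with unit Jacobian. Let $f(u,w)$ be the negative log posterior density, set $r=1/30$, and define
$$
\mathcal K=\Big\{(u,w):\ w\ge0,\quad |u_j|\le1\ \text{ and }\ \sum_{k\sim j}w_{jk}\le r\ \text{ for all }j\Big\}.
$$

**Algorithm 1 (Localized stochastic Langevin).** The inputs are a step size $\gamma$ and integers $T,M,J$.

1. Start at the point $\vartheta_0\in\mathcal K$ with $u=0$ and all $w_{jk}=r/(2p)$.
2. For $t=0,\dots,T-1$:
   - Run $M$ independent random-scan Gibbs samplers for the model at $\vartheta_t$, each for $J$ steps from $x=0$.
   - Form $\widehat g_t$ by replacing the model expectations in $\nabla f(\vartheta_t)$ with averages over these runs.
   - Set $\vartheta_{t+1}=\mathrm{Proj}_{\mathcal K}(\vartheta_t-\frac\gamma2\widehat g_t+\sqrt\gamma\,\xi_t)$, where $\xi_t$ is standard Gaussian.
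3. Return $\vartheta_T$ in the original coordinates.

**Theorem 4.1 (Sampling above the threshold).** Under Assumption 2.1 there is a constant $C_1$ with the following property. Let $\varepsilon\in(0,1/2)$, let $G$ have maximum degree at most $\Delta$, and let
$$
n\ge C_1\{\Delta^2+\log^4(p/\varepsilon)\}.
$$

1. Null data are regular with probability at least $1-\varepsilon$.
2. For every regular data set, $\pi(\mathcal K)\ge1-\varepsilon/2$.
3. For every regular data set, Algorithm 1 with suitable inputs has total variation error at most $\varepsilon$ and runs in time $\mathrm{poly}(p,n,1/\varepsilon)$.

Corollary 3.2 and Theorem 4.1 together place the threshold for null data at $n\asymp\Delta^2$, at fixed accuracy and for $\log^2p\le\Delta\le p^{1-s}$. With no restriction on the degree, the critical exponent of $n$ in terms of $p$ is two.

Three limitations should be noted. The graph is chosen adversarially, so the lower bound makes no claim about the complete graph. Sample sizes below $n_0$ are not covered. The constants on the two sides of the threshold are not matched.

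## 5 Supplementary material

All proofs are given in the supplement that follows the references.

# SUPPLEMENTARY MATERIAL

## S.1 Proofs for Section 3

### S.1.1 Proof of Lemma 3.3

We use the following consequence of the PCP theorem (Petrank, 1994; in bounded-degree form, Feige et al., 2002). There is $\varepsilon_1>0$ such that, for graphs $\Gamma_0$ on $N_0$ vertices with degrees at most 5, it is NP-hard to distinguish 3-colorable graphs from those in which every 3-coloring has at least $\varepsilon_1N_0$ monochromatic edges.

Take an explicit bounded-degree edge expander on the same vertex set. For each of its edges, add to $\Gamma_0$ a new vertex adjacent to both endpoints. Call the result $\Gamma$. It has bounded degree and $O(N_0)$ vertices. It is 3-colorable if $\Gamma_0$ is, since the new vertices have degree two.

Let $S$ be a vertex set of $\Gamma$, with edge boundary $\partial S$, and let $S_0$ be the set of its original vertices. Expansion gives $|\partial S|\ge c\min\{|S_0|,N_0-|S_0|\}$. Each new vertex in $S$ either has a neighbor in $S_0$ or meets $\partial S$. Hence $|S|\le C|S_0|+|\partial S|$, and likewise for the complement. It follows that $|\partial S|\ge c\min\{|S|,|S^c|\}$.

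Now let $\Gamma_0$ be a no-instance. If $|S^c|\ge\varepsilon_1N_0/10$, then $|\partial S|\ge c|S|$. Otherwise, extend the coloring of $S$ arbitrarily. At most $\varepsilon_1N_0/2$ edges of $\Gamma_0$ meet $S^c$, so at least $\varepsilon_1N_0/2\ge c|S|$ monochromatic edges lie within $S$. ∎

### S.1.2 Proof of Lemma 3.4

*Part 1.* We have $Q(z)=\frac12\|z\|^2-\frac12(\sum_\ell z_\ell)^2$ and $h(1+t)=t^2/2-t^3/6+O(t^4)$. Therefore $\limsup_{z\to0}Q/H\le1$.

Since $z_\ell\ge-1$, the function $Q$ is bounded above by a linear function of $\|z\|$, whereas $H$ is superlinear. Therefore $\limsup_{\|z\|\to\infty}Q/H\le0$.

At $z=(2t,-t,-t)$ we have $Q=3t^2$ and $H=3t^2-t^3+O(t^4)$. The ratio thus exceeds one for small $t>0$. Part 1 now follows from continuity and compactness.

*Part 2.* A point $z\in\mathcal M$ maximizes $Q-\kappa H$. It is interior because $h'(0+)=-\infty$. Stationarity reads
$$
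\kappa\log(1+z_\ell)-z_\ell=-(z_1+z_2+z_3),\qquad \ell=1,2,3 .
$$
The left side is strictly concave in $z_\ell$, so the coordinates take at most two values. They are not all equal, since $Q(z)>0$. Call the values $z_-<z_+$. The concave function has negative derivative at $z_+$, which means $\kappa/(1+z_+)<1$.

If two coordinates equaled $z_+$, moving them in opposite directions would give $Q-\kappa H$ the second derivative $2-2\kappa/(1+z_+)>0$. This is impossible at a maximum. Hence $z$ is a permutation of $(z_+,z_-,z_-)$. Finally, $Q(z)=-z_-(2z_++z_-)>0$ forces $z_-<0<z_+$.

*Part 3.* Let $z=(z_+,z_-,z_-)$ and $z'=(z'_-,z'_+,z'_-)$ lie in $\mathcal M$. Put $z''=(z'_+,z'_-,z'_-)$, which also lies in $\mathcal M$. Since $\kappa H=Q$ on $\mathcal M$, expansion gives
$$
B(z,z')=-(z_+-z_+')(z_--z_-')-\tfrac12(z_--z_-')^2=\tfrac12Q(z-z'').
$$
By stationarity and the convexity of $H$,
$$
2Q(z-z'')=\langle\nabla Q(z)-\nabla Q(z''),z-z''\rangle=\kappa\langle\nabla H(z)-\nabla H(z''),z-z''\rangle\ge0 .
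$$
For equal colors, $B(z,z'')=B(z,z')+(z_+-z_-)(z'_+-z'_-)>0$. ∎

### S.1.3 Proof of Lemma 3.5

Write $D=\kappa H-Q\ge0$. Then
$$
\kappa\sum_vH(z_v)-\mathcal E(z)=\sum_v\Big(1-\frac{\delta\deg v}2\Big)D(z_v)+\delta\sum_{uv\in E(\Gamma)}B(z_u,z_v).\tag{S.1}
$$

We first bound $B$ crudely. For $t\ge-1$ we have $h(1+t)\ge\frac14\min\{t^2,|t|\}$. If $t,t'\ge-1$ and $tt'<0$, one factor has modulus at most one. Thus $-tt'\le4\{h(1+t)+h(1+t')\}$, and
$$
B(z,z')\ge-4\{H(z)+H(z')\}\qquad\text{for all }z,z'.\tag{S.2}
$$

On $\mathcal M$ we have $B(z,0)=\kappa H(z)/2>0$. By Lemma 3.4 and compactness, there are $c_0,h_0>0$ and a bounded neighborhood $U$ of $\mathcal M$ with two properties. Each point of $U$ has a unique largest coordinate, which defines its color. Also $B(z,z')\ge c_0$ whenever $z\in U$ and either $H(z')\le h_0$, or $z'\in U$ has the same color as $z$.

Shrink $U$ so that, in addition, $B\ge-c_0\varepsilon_0/d_0$ on $U\times U$. By Lemma 3.4(1), there is $c_U>0$ with $D\ge c_UH$ outside $U$. Separating the cases $H(z')\le h_0$ and $H(z')>h_0$, and using (S.2) in the second, we get
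$$
B(z,z')\ge c_0-CH(z')\qquad\text{for }z\in U,\ z'\notin U.
$$
None of these constants depends on $\delta$.

Let $S=\{v:z_v\in U\}$, colored as above. At least $\varepsilon_0|S|$ edges leave $S$ or are monochromatic within it. At most $d_0|S|/2$ other edges lie within $S$. Applying (S.2) to the edges outside $S$ yields
$$
\sum_{uv}B(z_u,z_v)\ge\frac{c_0\varepsilon_0}2|S|-Cd_0\sum_{v\notin S}H(z_v).
$$
Choose a dyadic $\delta\le1/d_0$ with $\delta Cd_0\le c_U/4$. Then (S.1) is at least
$$
\frac{c_U}4\sum_{v\notin S}H(z_v)+\frac{\delta c_0\varepsilon_0}2|S|.
$$
Since $H$ is bounded on $U$, this is at least a positive constant times $\sum_vH(z_v)$. ∎

### S.1.4 Proof of Lemma 3.6

In this proof, "with high probability" means with probability $1-O(1/N)$, uniformly in $n\ge n_0$. We write $o(1)$ for quantities that vanish as $m\to\infty$, uniformly in $\Gamma$.

The number of edges has mean $pm$ and variance at most $pm$. Hence $\big||E|-pm\big|\le p$ with high probability. On this event, $p\log m=o(1)|E|$.

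**Part 1.** As $\lambda\to\infty$,
$$
\int_0^\infty e^{-\lambda\min\{w,1\}}\pi_1(w)\,dw\sim\frac{\pi_1(0)}\lambda .
$$
Chernoff's bound with $\lambda=m/t$ gives
$$
\log\Pi(I\le t)\le pm+|E|\Big\{\log\frac{t\,\pi_1(0)}m+o(1)\Big\}=\Lambda(t)+o(1)|E| .
$$
Under null data, $\mathbb E L(\theta)=1$ for every $\theta$. By Fubini's theorem and Markov's inequality, $\int_{\{I\le t\}}L\,d\Pi\le e^p\,\Pi(I\le t)$ with probability at least $1-e^{-p}$. Part 1 follows.

**Part 2.** We construct a distribution $\nu$ of large entropy whose typical parameters fit the data.

*Step 1: the trial distribution.* An exponential law of mean $t$ has differential entropy $1+\log t$. Truncating one with $t\in(b',1/\kappa')$ gives a density $g$ on a bounded interval $[0,K]$ such that its mean $\beta$ and its entropy satisfy
$$
\beta\kappa'<1,\qquad \mathrm{Ent}(g)>1+\log b'.
$$
Under $\nu$, let the variables $mw_{jk}$ be independent with density $g$. Let $\alpha_j=u_j+\sum_{k\sim j}w_{jk}$, where the $u_j$ are independent and uniform on $[0,1/m]$. Then $0\le\alpha_j\le C$ on the support of $\nu$, and
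$$
-\mathrm{KL}(\nu\,\|\,\Pi)\ge|E|\Big\{\mathrm{Ent}(g)+\log\frac{\pi_1(0)}m-o(1)\Big\}-p(\log m+C).\tag{S.3}
$$
With $y_j=x_j-1$, we can write $\log(P_\theta/P_0)=F_\theta-\Phi(\theta)$, where
$$
F_\theta(x)=\sum_ju_jy_j-\sum_{jk\in E}w_{jk}y_jy_k,\qquad\Phi(\theta)=\log\mathbb E_0e^{F_\theta}.
$$

*Step 2: the normalizing constant.* We claim that
$$
\mathbb E_G\,\mathbb E_\nu\,e^{\Phi}\le e^{CN},\tag{S.4}
$$
with $C$ independent of $A$ and $n$.

Let $\mathcal D$ be the event that every cloud has $\sum_jx_j^2\le C_2m$. This event is decreasing. For a large constant $C_2$, Markov's inequality shows that each cloud meets the bound with probability at least $1/2$ under the dominating product law of Section 2. So $P_\theta(\mathcal D)\ge2^{-3N}$, which is equivalent to
$$
e^{\Phi(\theta)}\le2^{3N}\,\mathbb E_0\big[e^{F_\theta}\mathbf 1_{\mathcal D}\big].
$$

Fix $x\in\mathcal D$. Every cloud has $\sum_j y_j^2\le Cm$, so $\sum_ju_jy_j\le CN$. Set $w_{jk}=0$ for non-edges. Under the joint randomness of $G$ and $\nu$, the $w_{jk}$ are independent, lie in $[0,K/m]$, and have means $\beta\rho_{jk}/m$. Hoeffding's lemma gives
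$$
\log\mathbb E_G\mathbb E_\nu\,e^{-\sum w_{jk}y_jy_k}\le-\frac\beta m\sum_{j<k}\rho_{jk}y_jy_k+\frac{K^2}{8m^2}\sum_{j<k:\ \rho_{jk}>0}y_j^2y_k^2 .
$$
The second term is at most $CN$, because only $O(N)$ pairs of clouds interact.

Let $z_{v,\ell}$ be the average of $y$ over the cloud $(v,\ell)$. The first term equals $\beta m\,\mathcal E(z)$. By Lemma 3.5 it is at most $\beta\kappa'\sum_{v,\ell}m\,h(1+z_{v,\ell})$. Under $P_0$, the totals $m(1+z_{v,\ell})$ are independent Poisson$(m)$ variables. Applying (2) with $q=\beta\kappa'<1$ proves (S.4).

*Step 3: the Bayes factor.* By (S.4) and the inequalities of Markov and Jensen, $\mathbb E_\nu\Phi\le CN$ with probability at least $1-e^{-N}$ over $G$.

The variables $y_j$ and $y_jy_k$ are centered and orthonormal under $P_0$. So, given $G$, the sum $\sum_i\mathbb E_\nu F_\theta(X^i)$ has mean zero and variance at most $n(p+\beta^2|E|)/m^2\le CnN$. It follows that, with high probability,
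$$
\mathbb E_\nu\log L\ge-CnN\ge-C|E|/A^2 .
$$
Jensen's inequality gives $\log Z\ge\mathbb E_\nu\log L-\mathrm{KL}(\nu\,\|\,\Pi)$. Combining this with (S.3),
$$
\log Z\ge\Lambda(b')+|E|\big\{\mathrm{Ent}(g)-1-\log b'-C/A^2-o(1)\big\}.
$$
The expression in braces is positive once $A$ and $n_0$ are large. This proves part 2. The constant $A$ is fixed from now on.

**Part 3.** Fix a proper 3-coloring $\chi$ of $G$ and a point $z^*=(z_+,z_-,z_-)\in\mathcal M$.

*Step 1: a variational bound.* The Gibbs variational inequality, applied to independent Poisson$(\xi_j)$ variables, gives
$$
\psi(\theta)-p\ge\sum_j\alpha_j\xi_j-\sum_{jk\in E}w_{jk}\xi_j\xi_k-\sum_jh(\xi_j).
$$
Hold the data fixed and average this over a random vector $\xi\ge0$ with $\mathbb E\xi_j=\bar x_j$. The terms in $\alpha$ cancel against those of the log-likelihood, leaving
$$
\frac1n\log L(\theta)\le\sum_j\mathbb Eh(\xi_j)-\sum_{jk\in E}w_{jk}\big(S_{jk}-\mathbb E\xi_j\xi_k\big)\qquad\text{for all }\theta\in\Omega.\tag{S.5}
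$$

*Step 2: the choice of $\xi$.* For small $\tau>0$, let $\sigma$ equal each of $1,2,3$ with probability $\tau$, and $0$ otherwise. Define multipliers $\zeta_1,\zeta_2,\zeta_3$ as follows. If $\sigma\ne0$, put $\zeta_\sigma=1+z_+$ and set the other two equal to $1+z_-$. If $\sigma=0$, set all three equal to $1-\tau(z_++2z_-)/(1-3\tau)$.

Then $\mathbb E\zeta_\ell=1$, and for $\ell\ne\ell'$,
$$
q_1:=1-\mathbb E\zeta_\ell\zeta_{\ell'}=\tau Q(z^*)+O(\tau^2),\qquad q_2:=\mathbb E\,\zeta_\ell\log\zeta_\ell=\tau H(z^*)+O(\tau^2).
$$
Since $H(z^*)/Q(z^*)=1/\kappa<a$, we can fix $\tau$ and a number $q$ such that
$$
0<q<q_1<-z_-,\qquad q_2<aq .
$$

Call an edge *bad* if $S_{jk}-(1-q_1)\bar x_j\bar x_k<q$. Call a site bad if it meets a bad edge. Put
$$
\xi_j=\bar x_j\,\zeta_{\chi(j)}\quad\text{at good sites},\qquad\qquad\xi_j=\frac{\bar x_j}\tau\,\mathbf 1\{\sigma=\chi(j)\}\quad\text{at bad sites}.
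$$
In both cases $\mathbb E\xi_j=\bar x_j$. For an edge with zero, one or two bad endpoints, $\mathbb E\xi_j\xi_k$ equals $(1-q_1)\bar x_j\bar x_k$, $(1+z_-)\bar x_j\bar x_k$ or $0$, respectively. Therefore $S_{jk}-\mathbb E\xi_j\xi_k$ is at least $q$ on good edges and is nonnegative on bad edges.

Let $N_{\rm bad}$ be the number of bad edges. From (S.5),
$$
\frac1n\log L(\theta)\le\sum_jh(\bar x_j)+q_2\sum_j\bar x_j+\log\frac1\tau\sum_{j\ \rm bad}\bar x_j-q\,\{pI(\theta)-N_{\rm bad}\}.\tag{S.6}
$$

*Step 3: the data terms.* Fix a small constant $\epsilon>0$. The variable $S_{jk}-(1-q_1)\bar x_j\bar x_k$ has mean $q_1$ and variance $O(1/n)$. So $\mathbb EN_{\rm bad}\le Cpm/n\le\epsilon p/2$ when $n_0$ is large. Disjoint edges are bad independently, so $\operatorname{Var}N_{\rm bad}\le Cmp$. Hence $N_{\rm bad}\le\epsilon p$ with high probability.

By (2) with exponent $1/2$, we have $\sum_jh(\bar x_j)\le4p/n$ except with probability $(3e^{-2})^p$. Chebyshev's inequality gives $\sum_j\bar x_j\le(1+\epsilon)p$ with high probability. Since $x\le h(x)+2$, we also get $\sum_{j\ \rm bad}\bar x_j\le4p/n+4\epsilon p$.

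For $\epsilon$ small and $n_0$ large, (S.6) now yields
$$
\log L(\theta)\le-\tfrac12(aq-q_2)\,np\qquad\text{whenever }I(\theta)>a.\tag{S.7}
$$

*Step 4: the denominator.* Consider the box $-m^{-2}\le\alpha_j\le0\le w_{jk}\le m^{-2}$. There $\psi\le p$. Since $n\le m^2$, it follows that $\log L\ge-\sum_j\bar x_j-\sum_{jk\in E}S_{jk}$ on the box.

The last sum has mean $|E|$ and variance $O(m|E|)$. So with high probability $\log L\ge-Cpm$ throughout the box. The box has prior mass at least $(c/m^2)^{p+|E|}$, and hence $Z\ge e^{-Cpm\log m}$.

Together with (S.7), this gives $\pi(I>a)\le\exp\{-cnp+Cpm\log m\}$. Because $m\le2A\sqrt n$, the bound is at most $e^{-p}$ when $n_0$ is large. ∎

### S.1.5 Proof of Theorem 3.1

Map $\phi$ to $\Gamma$ by Lemma 3.3. Both (Y) and (N) are preserved under taking disjoint copies, so we may assume $N\ge|\phi|$. Construct $G$ as in Section 3. Its degree is at most $C_0\sqrt n$, with $C_0=2A(d_0+2)$.

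The satisfiable case is Lemma 3.6(3). In the unsatisfiable case, parts 1 and 2 of that lemma give
$$
\pi(I\le b)\le\exp\{\Lambda(b)+\eta|E|-\Lambda(b')\}=e^{-2\eta|E|}\le e^{-p}
$$
for $n_0$ large. ∎

### S.1.6 Proof of Corollary 3.2

Since $\sqrt{n(p)}\le p^{1-s/2}$, we can choose $p$ polynomial in $|\phi|$ so that any fixed number of the graphs of Theorem 3.1, built with $n=n(p)$, fit on $p$ vertices. Leave the remaining vertices isolated. The posterior is a product over these disjoint graphs, and we compute $I$ on each separately. The reduction generates the null data itself.

Suppose the Wasserstein guarantee holds, and use one graph. Under an optimal coupling, Markov's inequality shows that the output is within $(b-a)/3$ of a posterior draw with probability at least $7/10$. Since $I$ is 1-Lipschitz, comparing it with a rational number near $(a+b)/2$ decides $\phi$ with probability $7/10-o(1)$. Thus $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$.

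Now suppose the total variation guarantee holds. By Valiant and Vazirani (1986), it suffices to find, in randomized polynomial time, the satisfying assignment of a formula $\phi$ that has exactly one.

We maintain at most $4/\varepsilon$ distinct prefixes of equal length, one of which is correct. Extend each in both ways and impose the extensions on $\phi$ by unit clauses. This gives at most $8/\varepsilon$ formulas, exactly one of which is satisfiable. Run the sampler on the disjoint union of their graphs. Say that the run *names* a formula if its graph is the only one on which $I$ falls below the threshold above.

An exact posterior draw names the satisfiable formula with probability $1-o(1)$. The sampler therefore names it with probability at least $\varepsilon-o(1)$. Repeat $|\phi|$ times with fresh graphs and data, and retain the prefixes named in at least an $\varepsilon/4$ fraction of the runs. At most $4/\varepsilon$ survive, and the correct one survives except with exponentially small probability. Iterating over the variables finds the assignment. ∎

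## S.2 Proof of Theorem 4.1

By increasing $C_1$, we may assume that $n$ is large and that $\Delta/\sqrt n$ is as small as needed.

### S.2.1 Null data are regular

Fix $j$. Except with probability $Ce^{-n^{1/4}}$,
$$
|\bar x_j-1|\le\tfrac1{10},\qquad\max_iX_j^i\le n^{1/4},\qquad\sum_i(X_j^i)^2\le3n .
$$
The first two statements are Poisson tail bounds. The third is Bernstein's inequality for the squares truncated at $\sqrt n$.

Condition on such a column and put $a_i=X^i_j-\bar x_j$. For a unit vector $v$ indexed by the neighbors of $j$,
$$
n\sum_kv_k\widehat C_{jk}=\sum_{i,k}a_iv_k(X_k^i-1).
$$
Because $e^t-1-t\le t^2$ for $|t|\le1$, this sum has log moment generating function at most $3n\lambda^2$ for $|\lambda|\le n^{-1/4}$. Taking $\lambda=n^{-1/4}/12$ gives
$$
\mathbb P\Big\{\sum_kv_k\widehat C_{jk}>\tfrac12n^{-1/4}\Big\}\le e^{-\sqrt n/48}.
$$
The unit sphere has a $1/2$-net of size at most $5^\Delta$. So (3) fails at some site with probability at most $p\,(Ce^{-n^{1/4}}+5^\Delta e^{-\sqrt n/48})\le\varepsilon$. ∎

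### S.2.2 The posterior concentrates on $\mathcal K$

Fix regular data. Write $\mu_j=\mathbb E_\theta x_j$, and let $\pi_{\mathcal K}$ be the posterior conditioned on $\mathcal K$. On $\mathcal K$ we have $u_j\le\alpha_j\le u_j+1.1r$. By (1),
$$
\lambda_j\le3,\qquad(1-3r)e^{u_j}\le\mu_j\le e^{u_j+1.1r}.\tag{S.8}
$$
In the new coordinates, the model is proportional to
$$
\exp\Big\{\sum_j u_jx_j-\sum_{jk\in E} w_{jk}(x_j-\bar x_j)(x_k-\bar x_k)\Big\}\prod_j\frac1{x_j!}.
$$
Hence, uniformly on $\mathcal K$,
$$
\begin{aligned}
\partial_{u_j}f&=n(\mu_j-\bar x_j)+O(1),\\
\partial_{w_{jk}}f&=n\big\{\widehat C_{jk}-\operatorname{Cov}_\theta(x_j,x_k)-(\mu_j-\bar x_j)(\mu_k-\bar x_k)\big\}+O(1),
\end{aligned}\tag{S.9}
$$
where the $O(1)$ terms come from the prior.

*Step 1: a covariance inequality.* Let $w_j=(w_{jk})_{k\sim j}$ and $U_j=\sum_kw_{jk}x_k$. We claim that on $\mathcal K$,
$$
-\operatorname{Cov}_\theta(x_j,U_j)\ge c\|w_j\|_2^2.\tag{S.10}
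$$
By (1), $\mathbb E[x_kg(x)]=\mathbb E[\lambda_k(x)g(x+e_k)]$ for every polynomially bounded $g$. The residuals $\epsilon_k=x_k-\lambda_k(x)$ are therefore centered and satisfy
$$
\mathbb E\,x_l\epsilon_k=\mu_k\mathbf 1\{l=k\},\qquad\mathbb E\,\epsilon_k^2=\mu_k,\qquad\mathbb E\,\epsilon_k\epsilon_l=(1-e^{-w_{kl}})\,\mathbb E\lambda_k\lambda_l\in[0,9w_{kl}]\quad(k\ne l).
$$
For any vector $v$ it follows that $\mathbb E\langle v,\epsilon\rangle^2\le(3+9r)\|v\|^2$, while $\operatorname{Cov}(\langle v,x\rangle,\langle v,\epsilon\rangle)=\sum_k\mu_kv_k^2$. The Cauchy–Schwarz inequality gives $\operatorname{Var}\langle v,x\rangle\ge c\|v\|^2$.

For $t\in[0,1]$, let $\mathbb E^{(t)}$ denote expectation under the model tilted by $e^{-tU_j}$. The tilt only lowers each $\alpha_k$, by at most $r$, so the same variance bound holds for it. We have $\mathbb E[x_jU_j]=\mu_j\mathbb E^{(1)}U_j$ and $\frac d{dt}\mathbb E^{(t)}U_j=-\operatorname{Var}^{(t)}U_j$. Therefore
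$$
-\operatorname{Cov}_\theta(x_j,U_j)=\mu_j\int_0^1\operatorname{Var}^{(t)}(U_j)\,dt\ge c\|w_j\|_2^2 .
$$

*Step 2: the node parameters.* Under $\pi_{\mathcal K}$, condition on all coordinates except $u_j$. The second derivative $\partial_{u_j}^2f=n\operatorname{Var}_\theta x_j+V_0''(\alpha_j)$ lies in $[cn,Cn]$ for $u_j\in[-1,1]$.

By (3), (S.8) and (S.9), the first derivative is negative at $-1/4$ and positive at $1/4$. It therefore vanishes at some $u^*$ between these points. Comparison with Gaussian integrals gives $\pi_{\mathcal K}(|u_j-u^*|>t)\le Ce^{-cnt^2}$.

Also $|\mu_j-\bar x_j|\le C|u_j-u^*|+C/n$. Thus, for some constant $c_2\in(0,1]$,
$$
\pi_{\mathcal K}\big(|u_j|>\tfrac12\ \text{ or }\ |\mu_j-\bar x_j|>n^{-1/4}\big)\le Ce^{-c_2\sqrt n}.\tag{S.11}
$$

*Step 3: the row sums.* Fix $j$ and put $R=\sum_kw_{jk}$. Consider the vector field $\mathbf v=\sum_kw_{jk}\partial_{w_{jk}}$, and set $Y=\langle\mathbf v,\nabla f\rangle$. On $\mathcal K$ we have $|Y|\le Cn$.

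Let $\mathcal A$ be the event that $|\mu_k-\bar x_k|\le n^{-1/4}$ for $k=j$ and for every $k\sim j$. On $\mathcal A$, (3), (S.9) and (S.10) give
$$
Y\ge n\big\{c\|w_j\|_2^2-n^{-1/4}\|w_j\|_2-n^{-1/2}\big\}-C .
$$
If $R\ge r/4$, then $\|w_j\|_2^2\ge r^2/(16\Delta)$. Since $\Delta/\sqrt n$ is small, we conclude that
$$
Y\ge3\sqrt n\qquad\text{on }\mathcal A\cap\{R\ge r/4\}.\tag{S.12}
$$

Shrinking the row $w_j$ keeps a point in $\mathcal K$, so $\mathbf v$ has a nonnegative outward component on $\partial\mathcal K$. Apply the divergence theorem to $e^{\lambda R-f}\mathbf v$, with $\lambda=c_2\sqrt n$. This gives
$$
\mathbb E_{\pi_{\mathcal K}}\big[e^{\lambda R}(Y-\deg j-\lambda R)\big]\le0 .
$$
Here $\deg j+\lambda R\le2\sqrt n$. So the factor in parentheses is at least $\sqrt n$ on the event in (S.12), and at least $-Cn$ elsewhere. Using (S.11) to bound $\pi_{\mathcal K}(\mathcal A^c)$, we obtain
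$$
\mathbb E_{\pi_{\mathcal K}}e^{\lambda R}\le C\sqrt n\,\big\{e^{\lambda r/4}+e^{\lambda r}\pi_{\mathcal K}(\mathcal A^c)\big\}\le Cn\,e^{\lambda r/4}.
$$
Hence $\pi_{\mathcal K}(R>r/2)\le Cn\,e^{-\lambda r/4}$. A union bound over $j$, together with (S.11), yields
$$
\pi(\tfrac12\mathcal K)\ge(1-\omega)\,\pi(\mathcal K),\qquad\omega=Cpn\,e^{-c\sqrt n}.\tag{S.13}
$$

*Step 4: removing the conditioning.* The posterior is log-concave and $\mathcal K$ is convex. By the Prékopa–Leindler inequality, $t\mapsto\log\pi(t\mathcal K)$ is concave. So for $t\ge2$, (S.13) gives
$$
\pi(\mathcal K)\ge(1-\omega)^{2(t-1)}\pi(t\mathcal K)\ge\pi(t\mathcal K)-2t\omega .
$$

It remains to find a polynomial $t$ for which $\pi(t\mathcal K)$ is close to one. The likelihood $\prod_iP_\theta(X^i)$ is at most one everywhere. For regular data it is at least $e^{-Cp^2n^2}$ on the box $[-1,0]^p\times[0,1]^E$, which has prior mass at least $e^{-Cp^2}$.

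Log-concave densities have exponential tails, so $\Pi((t\mathcal K)^c)\le Cp^2e^{-ct/p}$. Taking $t=C'p^3n^2$ with $C'$ large gives $\pi((t\mathcal K)^c)\le e^{-n}\le\varepsilon/4$. The condition on $n$ also gives $2t\omega\le\varepsilon/4$. Hence $\pi(\mathcal K)\ge1-\varepsilon/2$. ∎

### S.2.3 Running time

We use Theorem 1 of Bubeck, Eldan and Lehec (2018). Let a convex body in $\mathbb R^d$ contain the unit ball and lie in the ball of radius $R$. Let the potential be convex, $L_1$-Lipschitz and $L_2$-smooth on the body. Then projected Langevin Monte Carlo with exact gradients, started at the origin with step size $\widetilde\Theta(R^2/T)$, has total variation error at most $\varepsilon$ after
$$
T=\widetilde O\big(R^6\max\{d,RL_1,RL_2\}^{12}\varepsilon^{-12}\big)
$$
steps.

The polytope $\mathcal K$ contains the ball of radius $r/(2p)$ about $\vartheta_0$ and has diameter $O(p)$. On $\mathcal K$, stochastic domination gives $\|\nabla f\|\le Cnp$ and $\|\nabla^2f\|\le Cnp^2$. After rescaling, the exact-gradient chain is therefore within $\varepsilon/6$ of $\pi_{\mathcal K}$ after $T=\mathrm{poly}(p,n,1/\varepsilon)$ steps, with $\gamma\le1$. Each projection is a convex quadratic program of polynomial size.

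Suppose first that $\widehat g_t$ is built from $M$ exact draws from the model. Then $\mathbb E\|\widehat g_t-\nabla f(\vartheta_t)\|\le Cnp/\sqrt M$. Comparing the Gaussian laws before projection shows that each transition changes by at most $Cnp/\sqrt M$ in total variation. A polynomial $M$ makes the sum over all $T$ steps at most $\varepsilon/6$.

It remains to replace the exact draws by Gibbs samples. On $\mathcal K$,
$$
|\lambda_j(x)-\lambda_j(x')|\le3\sum_kw_{jk}|x_k-x'_k|.
$$
Two Poisson variables can be coupled so that their expected distance is the difference of their means. One random-scan Gibbs update therefore contracts expected $\ell_1$ distance by the factor $1-(1-3r)/p$.

After $J$ steps from zero, the Gibbs sampler is thus within $3p\,e^{-0.9J/p}$ of the model in total variation. Taking $J=O(p\log(pMT/\varepsilon))$ makes the total error from all $MT$ draws at most $\varepsilon/6$.

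These three errors sum to at most $\varepsilon/2$, and $\mathrm{TV}(\pi_{\mathcal K},\pi)\le\varepsilon/2$ by part 2. This proves part 3. ∎
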